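# Algebraic independence of the largest $p$-Laplacian eigenvalues of trees for generic $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of the signless graph $p$-Laplacian has been proposed as a tool for comparing graphs. We ask which relations this number satisfies as the graph runs through all trees. For all but countably many $p>1$, we prove that there are none: the largest eigenvalues of the trees with at least one edge are algebraically independent over $\mathbb Q(p)$. For the same $p$, a connected graph is determined by this one number, among connected graphs of all orders, if and only if it is a tree. Exceptional exponents cannot be avoided, since the $p$ at which two trees share their largest eigenvalue are dense in $(1,\infty)$. The proofs combine the positivity of the Perron eigenfunction with the Schanuel property of generic powers.

## 1. Introduction

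The graph $p$-Laplacian is a nonlinear operator that becomes the graph Laplacian at $p=2$. Its spectrum is finite for every $p>1$ [5], and on a tree all its eigenvalues are variational [6]. The largest eigenvalue $\lambda^{(p)}_{\max}(G)$ of the signless $p$-Laplacian is the most accessible one. It satisfies a Perron–Frobenius theorem [2, 8], and on bipartite graphs it is also the largest eigenvalue of the ordinary $p$-Laplacian. Ge and Qin [9] gave a fast algorithm for it and used its monotonicity as a test for subgraphs. They showed that the test, applied for all $p$, decides whether a graph contains a given star.

It is natural to ask how much this number knows about other trees. At $p=2$ it knows little. Almost every tree shares its whole adjacency spectrum with another tree [12], and the same is true of the Laplacian spectrum [11]. Richer invariants have therefore been studied. The generalized spectrum determines almost all graphs [14], and Chen, Sun, and Bu [4] conjectured that a tree is determined by the spectra of all its power hypergraphs together. We know of no earlier result that recovers every tree from one $p$-Laplacian eigenvalue.

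In this paper, we prove two theorems, valid for all $p>1$ outside one countable set. First, if $T$ is a tree and $G$ is any connected graph with $\lambda^{(p)}_{\max}(G)=\lambda^{(p)}_{\max}(T)$, then $G\cong T$. No connected graph with a cycle has this property. Second, the numbers $\lambda^{(p)}_{\max}(T)$, where $T$ runs through the trees with at least one edge, are algebraically independent over $\mathbb Q(p)$. The method does not provide an explicit admissible $p$. For graphs of bounded order, however, the first statement fails for only finitely many $p$.

Our arithmetic input is a theorem of Bays, Kirby, and Wilkie [1], which has also been applied to unit distances [16]. We use it through a predimension of the kind studied by Zilber [15]. Our edge labels resemble those of Lu and Man [10]. Their recursion on trees is known; see [6], and [7] for $p=2$. The symbol $[\theta]$ of Section 5 comes from Cathelineau's work [3].

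Section 2 fixes notation and collects the tools. Section 3 shows that the largest eigenvalue controls the multiplicative group generated by the labels. Trees are reconstructed in Section 4, and algebraic independence is proved in Section 5. Section 6 gives consequences and constructs exceptional exponents. Section 7 lists open questions.

## 2. Preliminaries

Graphs are finite and simple and have at least one edge. Edge weights and vertex measures equal $1$, and there is no potential. We put $s=p-1$ and $t=1/s$, and write
$$\lambda(G)=\lambda^{(p)}_{\max}(G)=\max_{f\ne0}\frac{\sum_{\{i,j\}\in E}|f_i+f_j|^p}{\sum_{i}|f_i|^p}.$$

**Theorem 2.1** ([8]; see [9, Theorem 4.1]). *Let $G$ be connected. The system $\sum_{j\sim i}(f_i+f_j)^s=\lambda f_i^s$ has a positive solution $f$ if and only if $\lambda=\lambda(G)$. This solution is unique up to scaling.*

An *arc* $a=(i,j)$ is an edge directed away from $i$, and $\bar a=(j,i)$. Its *label* and its *value* are
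$$\theta_a=\frac{f_i}{f_i+f_j},\qquad y_a=\theta_a^{-s}.$$
They satisfy
$$\theta_a+\theta_{\bar a}=1,\qquad \sum_{a\text{ leaving }i}y_a=\lambda(G)\quad\text{for every vertex }i. \tag{2.1}$$
In particular $y_a\le\lambda(G)$. On a tree, any positive solution of (2.1) with some constant $\lambda$ comes from a positive $f$, so $\lambda$ is the largest eigenvalue. For example, $K_{1,d}$ has labels $1/(1+d^t)$ and $d^t/(1+d^t)$, and $\lambda(K_{1,d})=(1+d^t)^s$.

**Theorem 2.2** ([1, Theorem 1.1]). *All but countably many real numbers $s$ have the following property. If $\gamma_1,\dots,\gamma_r>0$ are multiplicatively independent, then $\gamma_1,\dots,\gamma_r,\gamma_1^s,\dots,\gamma_r^s$ generate a field of transcendence degree at least $r$ over $\mathbb Q(s)$.*

**Definition 2.3.** We call $p>1$ *generic* if $s=p-1$ has this property.

From here to the end of Section 5, $p$ is generic. We regard the multiplicative group $\mathbb R_{>0}$ as a vector space over $\mathbb Q$. A *space* is a finite-dimensional subspace of it. Spans are written $\langle\cdot\rangle$ and sums of spaces $U+V$. Let $\operatorname{tr}U$ be the transcendence degree of $\mathbb Q(U)$, and let $U^s=\{\gamma^s:\gamma\in U\}$. Then
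$$\delta(U):=\operatorname{tr}U+\operatorname{tr}U^s-\dim U\ge0 .$$
We call $U$ *tight* if $\delta(U)=0$.

Algebraically independent numbers will be treated as variables, so that unique factorization applies to them. We also use two standard facts.

* **(F1)** Let $F\subset\mathbb R$ be a field and $x_1,\dots,x_r\ne0$. As $\partial$ runs through the derivations of $\mathbb R$ vanishing on $F$, the vectors $(\partial x_l/x_l)_l$ form a real vector space of dimension $\operatorname{trdeg}_F F(x_1,\dots,x_r)$.
* **(F2)** Let $g$ be real analytic on a connected open subset of $\mathbb R^k$ and algebraic over $\mathbb Q(X_1,\dots,X_k)$. If $g$ vanishes at a point with algebraically independent coordinates, then $g\equiv0$. Indeed, a nonzero $g$ satisfies an equation over $\mathbb Q[X]$ with nonzero constant term, and this term vanishes wherever $g$ does.

**Lemma 2.4.** *If $U$ and $V$ are tight, then so are $U+V$ and $U\cap V$, and*
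$$\operatorname{tr}(U+V)-\operatorname{tr}V=\operatorname{tr}U-\operatorname{tr}(U\cap V). \tag{2.2}$$
*An element of $U$ that is algebraic over $\mathbb Q(V)$ is algebraic over $\mathbb Q(U\cap V)$.*

*Proof.* Both transcendence degrees are submodular and the dimension is modular. Hence $0\le\delta(U+V)+\delta(U\cap V)\le\delta(U)+\delta(V)=0$, and both submodular inequalities are equalities. By (2.2), every transcendence basis of $\mathbb Q(U)$ over $\mathbb Q(U\cap V)$ remains independent over $\mathbb Q(V)$. This gives the last assertion. ∎

**Lemma 2.5.** *Let $x_1,\dots,x_k\in(0,1)$ be algebraically independent. If $\theta$ and $1-\theta$ lie in $\langle 2,x_i,1-x_i:i\le k\rangle$, then $\theta$ is $1/2$, some $x_i$, or some $1-x_i$.*

*Proof.* By (F2) we obtain an identity $M+M'=1$ on $(0,1)^k$, where $M$ and $M'$ have the form $2^a\prod X_i^{b_i}(1-X_i)^{c_i}$. Both are bounded, so all $b_i,c_i\ge0$.

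Suppose $M$ is not constant. By symmetry, assume that it tends to $0$ as $X_1\to0$. Then $M'\to1$ for all values of the other variables, so $M'=(1-X_1)^c$ with $c>0$. Letting $X_1\to1$ gives $M=X_1^b$. Expanding at $X_1=0$ gives $b=c=1$.

If $M$ is constant, then $2^a+2^{a'}=1$ with $a,a'\in\mathbb Q$. For each $m$, the numbers $2^{l/m}$ with $0\le l<m$ are linearly independent over $\mathbb Q$. So $a$ and $a'$ are integers, and both equal $-1$. ∎

## 3. The space spanned by the labels

For a connected graph $G$, let $U_G$ be the space spanned by its labels. We show that it is determined by $\lambda(G)$.

**Proposition 3.1.** *The space $U_G$ is tight. If $U$ is tight and $\lambda(G)$ is algebraic over $\mathbb Q(U^s)$, then $U_G\subset U$. In particular, $\lambda(G)$ is transcendental.*

*Proof.* Let $U$ be any tight space, and put $U'=U+U_G$. Let $H$ consist of the vectors $(\chi(\theta_a))_a$, where $\chi:U'\to\mathbb R$ is $\mathbb Q$-linear and vanishes on $U$. Its real dimension is $\dim U'-\dim U$. It contains
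$$H_1=\{(\partial\theta_a/\theta_a)_a:\partial U=0\},\qquad H_2=\{(\partial y_a/y_a)_a:\partial U^s=0\},$$
where $\partial$ denotes a derivation. By (F1), these have dimensions $\operatorname{tr}U'-\operatorname{tr}U$ and $\operatorname{tr}U'^s-\operatorname{tr}U^s$.

For $a=(i,j)$, define
$$\pi_a=(f_i+f_j)^p\theta_a=f_i^py_a>0 .$$
Let $\xi\in H_1\cap H_2$ and $J_a=\pi_a\xi_a$. Differentiating (2.1) gives $J_{\bar a}=-J_a$ and $\sum_{a\text{ leaving }i}J_a=cf_i^p$ for a constant $c$. Summing over $i$ shows that $c=0$.

Write $\xi_a=\chi(\theta_a)$. Since $\theta_a/\theta_{\bar a}=f_i/f_j$, we have $\xi_a-\xi_{\bar a}=h_i-h_j$ with $h_i=\chi(f_i/f_1)$. Therefore
$$0=\sum_{a=(i,j)}J_a(h_i-h_j)=\sum_aJ_a^2\Big(\frac1{\pi_a}+\frac1{\pi_{\bar a}}\Big),$$
and $\xi=0$. Thus $\delta(U')=\dim H_1+\dim H_2-\dim H\le0$. It follows that $U'$ is tight and $H=H_1\oplus H_2$. The choice $U=\{1\}$ gives the first assertion.

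Now let $\lambda(G)$ be algebraic over $\mathbb Q(U^s)$. By (2.1), $\sum_a\pi_a\xi_a=0$ holds on $H_1$ and on $H_2$, and hence on $H$. If $\partial U=0$, then $\gamma\mapsto\partial(\partial\gamma/\gamma)$ is linear and vanishes on $U$. So
$$0=\sum_a\pi_a\,\partial\Big(\frac{\partial\theta_a}{\theta_a}\Big)=\sum_a\pi_a\frac{\partial^2\theta_a}{\theta_a}-\sum_a\pi_a\Big(\frac{\partial\theta_a}{\theta_a}\Big)^2 .$$
The first sum on the right vanishes because $\partial^2(\theta_a+\theta_{\bar a})=0$. Hence $H_1=0$. The same computation gives $H_2=0$, since $\sum_a\pi_a\partial^2y_a/y_a=\sum_if_i^p\,\partial^2\lambda(G)=0$ when $\partial U^s=0$. Thus $H=0$, which means $U_G\subset U$. The last assertion follows because $U_G\neq\{1\}$. ∎

## 4. Reconstruction of a tree from its largest eigenvalue

This section proves the following theorem.

**Theorem 4.1.** *Let $p$ be generic. If $T$ is a tree and $G$ is a connected graph with $\lambda(G)=\lambda(T)$, then $G\cong T$.*

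Fix $T$ and write $\lambda=\lambda(T)$. Deleting the edge of an arc splits $T$ in two. The *branch* of the arc is the part containing its initial vertex, rooted at that vertex.

List the isomorphism types of branches as $B_1,\dots,B_m$ in nondecreasing order of size. Let $n_{ij}$ be the number of copies of $B_j$ attached to the root of $B_i$. Then $n_{ij}=0$ for $j\ge i$, and the rows $(n_{ij})_j$ are distinct. By (2.1) and induction on $i$, all arcs with branch $B_i$ have the same label $u_i$. With
$$\ell_i=u_i^{-s},\qquad z_i=(1-u_i)^{-s},$$
we have
$$\ell_i=\lambda-\sum_{j<i}n_{ij}z_j,\qquad \ell_1=\lambda. \tag{4.1}$$

**Proposition 4.2.** *There is an index $k$ with the following properties.*

1. *Either $u_1,\dots,u_k$ are algebraically independent (type I), or $u_1,\dots,u_{k-1}$ are algebraically independent and $u_k=1/2$ (type II).*
2. *$U_T=\langle u_i,1-u_i:i\le k\rangle$. If $\theta,1-\theta\in U_T$, then $\theta\in\{u_i,1-u_i\}$ for some $i\le k$.*
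3. *The numbers $z_1,\dots,z_k$ are algebraically independent. There are integers $n_j\ge0$, with $n_k\ge1$, such that*
$$\lambda=\sum_{j\le k}n_jz_j,\qquad \ell_i=\sum_{j\le k}(n_j-n_{ij})z_j\quad(i\le k). \tag{4.2}$$
*In type II, $n_k=1$.*

*Proof.* Let $k$ be the least index for which one of the lists $(u_1,\dots,u_k)$ and $(\lambda,z_1,\dots,z_k)$ is algebraically dependent. It exists, since otherwise $\delta(U_T)=m+(m+1)-2m=1$. Also $k\ge1$, since $\lambda$ is transcendental.

**Case 1: $u_1,\dots,u_k$ are algebraically independent.** The space $U=\langle u_i,1-u_i:i\le k\rangle$ has $\delta(U)=k+k-2k=0$, and $\lambda\in U^s$. So $U_T=U$ by Proposition 3.1. As $1/2\notin U$, Lemma 2.5 gives (2).

Each edge now has exactly one arc with a label among $u_1,\dots,u_k$. A tree has more vertices than edges, so at some vertex no such arc starts. The equation at this vertex reads $\lambda=\sum_{j\le k}n_jz_j$. The independence of $\lambda,z_1,\dots,z_{k-1}$ gives (3).

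**Case 2: $u_k$ is algebraic over $\mathbb Q(u_1,\dots,u_{k-1})$.** We shall prove that $u_k=1/2$. Put
$$U=\langle u_1,\dots,u_k,\,1-u_1,\dots,1-u_{k-1}\rangle .$$
By (4.1), $\ell_1,\dots,\ell_k,z_1,\dots,z_{k-1}$ are pairwise nonproportional linear forms in the independent variables $\lambda,z_1,\dots,z_{k-1}$. So the displayed generators form a basis of $U$, and $\delta(U)=(k-1)+k-(2k-1)=0$. Again $U_T=U$. Thus every arc has unique exponents $\gamma\in\mathbb Q^k$ and $\nu\in\mathbb Q^{k-1}$ with
$$\theta_a=u^\gamma\prod_{i<k}(1-u_i)^{\nu_i},\qquad y_a=\ell^\gamma z^\nu .$$

By (F2), the vertex equations $\sum\ell^\gamma z^\nu=\lambda$ hold on the whole open convex cone where our linear forms are positive. Each term is at most $\lambda$ there. Scaling shows that each term has total degree $1$, and letting $z_i\to0$ shows that $\nu_i\ge0$.

Call an arc *heavy* if $\nu=0$. Setting $\lambda=1$ and letting $z\to0$, we see that exactly one heavy arc starts at each vertex. Since $T$ is a tree,
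$$\#\{\text{edges with two heavy arcs}\}=1+\#\{\text{edges with no heavy arc}\}. \tag{4.3}$$
An edge with two heavy arcs gives a relation $u^\alpha+u^\beta=1$, where $\alpha,\beta\in\mathbb Q^k$ have coordinate sum $1$. Neither is a standard basis vector $e_i$ with $i<k$, because $1-u_i$ is not a monomial in $u$.

Choose $r>0$ transcendental over $\mathbb Q(U)$, and put
$$v_i=ru_i,\qquad S=v^\alpha+v^\beta,\qquad R_i=S-v_i\qquad(i\le k).$$
Then $S=r$, so $v_1,\dots,v_k$ are algebraically independent. Moreover $r\theta_a=v^\gamma\prod_{i<k}R_i^{\nu_i}$. Any polynomial relation over $\mathbb Q$ between rational powers of the $v_i$ remains true when we substitute $v^\gamma=e^{\gamma\cdot\zeta}$ with $\zeta\in\mathbb C^k$. Such an exponential sum has a zero unless it consists of a single term, since it is a Laurent polynomial in roots of the $v_i$.

**Claim 4.3.** *One of $\alpha,\beta$ equals $e_k$.*

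Suppose not. Then every $R_i$ has zeros. As $1-u_k$ is a label, for a suitable integer $q\ge1$ we have
$$R_k^q=v^{q\gamma}\prod_{i<k}R_i^{q\nu_i}.$$
So $\nu_i>0$ for some $i$. Every zero of this $R_i$ is a zero of $R_k$, and hence satisfies $v_i=v_k$. The hypersurface $R_i=0$ therefore contains one of the hyperplanes $\zeta_k-\zeta_i\in2\pi\sqrt{-1}\,\mathbb Z$. On it the three terms of $R_i$ cancel, so they have the same exponent there. Hence $\alpha$ and $\beta$ are supported on $\{i,k\}$. In particular, only one $\nu_i$ is positive.

Let $\zeta_k=x$ be real and set the other coordinates to $0$. With $a=\alpha_k\le b=\beta_k$, we have $a,b\notin\{0,1\}$ and
$$R_i=e^{ax}+e^{bx}-1,\qquad R_k=e^{ax}+e^{bx}-e^x .$$
These functions have the same zeros. They agree only at $x=0$, where they equal $1$. So both are positive on $\mathbb R$, which forces $a<0<1<b$. Letting $x\to\pm\infty$ in $R_k=e^{\gamma_kx}R_i^{\nu_i}$ gives $\nu_i=1$ and $\gamma_k=0$. Then $R_k=R_i$, a contradiction. This proves Claim 4.3.

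We may now assume that $\alpha=e_k$, so $1-u_k=u^\beta$.

**Claim 4.4.** *Every edge has a heavy arc.*

Otherwise $M+M'=S$, where
$$M=v^\gamma\prod_{l<k}R_l^{\nu_l},\qquad M'=v^{\gamma'}\prod_{l<k}R_l^{\nu'_l},$$
and $\nu_i,\nu'_j>0$ for some $i,j<k$. Choose $q$ so that $P=M^q$ and $P'=M'^q$ are exponential sums. The product of $S-\omega M-\omega'M'$ over all $q$th roots of unity $\omega,\omega'$ is a polynomial over $\mathbb Q$ in $S,P,P'$, and it vanishes identically. Setting $P=0$ in it gives
$$P'=S^q=v_i^q\ne0\quad\text{wherever }R_i=0. \tag{4.4}$$
So $R_i$ and $R_j$ have no common zero. Since $R_i$ has zeros, $\nu_i'=0$ and $i\ne j$.

On the hyperplane $\zeta_j=\zeta_i+2\pi\sqrt{-1}\,h$, with $h\in\mathbb Z$, we have $R_i=R_j$. Hence $R_i=v_k+v^\beta-v_i$ reduces to a single term there. Taking $h=0$ shows that $\beta$ is supported on $\{i,j\}$, and taking $h=1$ shows that $\beta_j\in\mathbb Z$. Thus $v^\beta=v_i^bv_j^{1-b}$ with an integer $b\ne0,1$.

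Now take $\zeta_i=0$, $v_k=1-v_j^{1-b}$, and $v_l=1/2$ for $l\notin\{i,j,k\}$. Then $R_i=0$, and (4.4) says that
$$|v_j|^{\gamma'_j}\,|1-v_j^{1-b}|^{\gamma'_k}\,|1-v_j|^{\nu'_j}$$
is a positive constant for all complex $v_j\ne0$ with $v_j^{1-b}\ne1$. Letting $v_j\to1$ gives $\gamma'_k\ne0$. So $1-v_j^{1-b}$ has no other zero, and $|1-b|=1$. Exchanging $M$ and $M'$ gives $|b|=1$. These conditions are incompatible, which proves Claim 4.4.

By (4.3), exactly one edge $e$ has two heavy arcs. Every arc with branch $B_k$ lies on $e$, since $1-u_k=u^\beta$. Fix such an arc, and let $B$ be the branch of its reverse. As $\beta\ne e_i$ for $i<k$, the branch $B$ is not among $B_1,\dots,B_{k-1}$.

Among $B$ and the branches descending from it, take a smallest one $B'$ that is not among $B_1,\dots,B_{k-1}$. Its arc has a value of the form $\lambda-\sum_{j<k}n'_jz_j$, and this value lies in $U^s$. By unique factorization it is one of $\ell_1,\dots,\ell_k$. Hence $B'\cong B_k$. Its arc then lies on $e$, so $B'=B$. We conclude that $u_k=1-u_k=1/2$.

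Property (2) now follows from Lemma 2.5. Property (3) follows from $z_k=\ell_k=\lambda-\sum_{j<k}n_{kj}z_j$. ∎

*Proof of Theorem 4.1.* Proposition 3.1 gives $U_G\subset U_T$. By Proposition 4.2(2), the two arcs of every edge of $G$ have values $\ell_i$ and $z_i$ for some $i\le k$.

In (4.2), the coefficient of $z_k$ is $n_k$ both in $\lambda$ and in every $\ell_i$. Comparing coefficients in (2.1), we find two possibilities for the arcs leaving a vertex of $G$.

* (a) One has value $\ell_i$. The others consist of $n_{ij}$ arcs of value $z_j$ for each $j<i$.
* (b) None has a value $\ell_i$. There are $n_j$ arcs of value $z_j$ for each $j\le k$.

In type II only (a) occurs, because $z_k=\ell_k$. By induction on $i$, an arc of value $\ell_i$ lies on a bridge of $G$, and the side containing its initial vertex is $B_i$.

Take an arc of value $\ell_i$ with $i$ maximal, and consider its terminal vertex. In type I this vertex satisfies (b). So $G$ consists of a vertex joined to $n_j$ copies of $B_j$ for each $j$. In type II we must have $i=k$, and $G$ consists of two copies of $B_k$ with their roots joined. The same description applies to $T$ itself, so $G\cong T$. ∎

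## 5. Algebraic independence of the largest eigenvalues

We now compare several trees at once.

**Theorem 5.1.** *Let $p$ be generic. The numbers $\lambda(T)$, where $T$ runs through the isomorphism classes of trees with at least one edge, are algebraically independent over $\mathbb Q(p)$.*

The spaces of different trees can overlap. For instance, attaching a leaf to every vertex of a tree preserves its labels. We shall show that overlaps come only from shared labels and from the numbers $d^t$.

For a space $U$, define
$$K(U)=\Big\{\sum_l c_l\otimes\gamma_l\in\mathbb R\otimes_{\mathbb Q}U:\ \sum_lc_l\frac{\partial\gamma_l}{\gamma_l}=0\text{ for every derivation }\partial\Big\}.$$
By (F1), $\dim K(U)=\dim U-\operatorname{tr}U$. This equals $\operatorname{tr}U^s$ when $U$ is tight. Clearly $K(U\cap V)=K(U)\cap K(V)$. For tight $U$ and $V$, counting dimensions with (2.2) gives $K(U+V)=K(U)+K(V)$.

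The *coefficients* of $\sum c_l\otimes\gamma_l$ are the numbers $\sum c_l\chi(\gamma_l)$, where $\chi:\mathbb R_{>0}\to\mathbb Q$ is linear. The vector space $K(U)$ is spanned by elements with coefficients in $\mathbb Q(U)$. Indeed, it comes by extension of scalars from the linear relations among the differentials $d\gamma/\gamma$ of that field.

For $0<\theta<1$, put
$$[\theta]=\theta\otimes\theta+(1-\theta)\otimes(1-\theta).$$
Keep the notation of Proposition 4.2. For nonempty $I\subset\{1,\dots,k\}$, let $U_I=\langle u_i,1-u_i:i\in I\rangle$. The elements $[u_i]$, $i\in I$, form a basis of $K(U_I)$. The *support* of a space $W\subset U_T$ is the set of $i$ such that $[u_i]$ occurs in some element of $K(W)$.

Since the values are linear forms in $z_1,\dots,z_k$, there is a linear map $\deg:U_T\to\mathbb Q$ equal to $1$ on every label. Let $U_I^0$ be its kernel in $U_I$. This is the span of the ratios of the labels that define $U_I$.

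By (4.2), the forms $\ell_1,\dots,\ell_k,z_1,\dots,z_k$ are pairwise nonproportional, with at most one exception: it may happen that $\ell_{i_*}=n_kz_k$ for one index $i_*$. We then call $T$ *special*, and we have
$$1-u_k=n_k^t\,u_{i_*}. \tag{5.1}$$
Trees of type II are special, with $i_*=k$.

**Lemma 5.2.** *Let $W\subset U_T$ be tight, with support $I$.*

1. *If $I=\emptyset$, then $W\subset\langle n_k^t\rangle$, and $W=\{1\}$ unless $T$ is special.*
2. *If $I\ne\emptyset$, then $k\in I$, and $W$ is $U_I$ or $U_I^0$.*

*Proof.* If $I=\emptyset$, then $\operatorname{tr}W^s=0$, and (1) follows from unique factorization.

Let $I\ne\emptyset$, and put $W_1=W\cap U_I$. Then $K(W_1)=K(W)$. Thus
$$\operatorname{tr}W_1^s\le\operatorname{tr}W^s=\dim W_1-\operatorname{tr}W_1 .$$
So $W_1$ is tight and $\operatorname{tr}W_1^s=\operatorname{tr}W^s$.

For $i\in I$, some element of $K(W_1)$ with coefficients in $\mathbb Q(W_1)$ contains a term $w[u_i]$ with $w\ne0$. Unless $u_i=1/2$, both $wu_i$ and $w(1-u_i)$ are coefficients of this element. In either case $u_i\in\mathbb Q(W_1)$. Hence $\operatorname{tr}U_I=\operatorname{tr}W_1$, and
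$$0\le\delta(U_I)=(\operatorname{tr}U_I^s-\operatorname{tr}W_1^s)-(\dim U_I-\dim W_1)\le0. \tag{5.2}$$
So $U_I$ is tight and $\operatorname{tr}U_I^s=|I|$. It follows that each $\ell_i$ with $i\in I$ involves only the $z_j$ with $j\in I$. In particular $k\in I$, and $n_{ij}=n_j$ whenever $i\in I$ and $j\notin I$.

Every value $z_j$ occurs in $T$. By the alternatives (a) and (b) above,
$$\text{for each }j\le k,\text{ either }n_j>0\text{ or }n_{ij}>0\text{ for some }i\text{ with }j<i\le k. \tag{5.3}$$
Suppose $I\neq\{1,\dots,k\}$, and let $h$ be the largest missing index. Then (5.3) gives $n_h>0$. Hence $n_{ih}>0$ for all $i\in I$, and $I=\{h+1,\dots,k\}$. Moreover, every $\ell_j$ with $j\notin I$ involves $z_h$. So the forms $\ell_j,z_j$ with $j\notin I$ are pairwise nonproportional, and each involves a variable with index outside $I$. Since $W^s$ is algebraic over $\mathbb Q(z_j:j\in I)$, unique factorization gives $W\subset U_I$. Thus $W=W_1$ in all cases.

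Finally, let $\chi:U_I\to\mathbb Q$ be linear and vanish on $W$. By (5.2), the $s$th powers of a basis of $U_I$ modulo $W$ are algebraically independent over $\mathbb Q(W^s)$. So some derivation satisfies $\partial(\gamma^{-s})=\chi(\gamma)\gamma^{-s}$ for all $\gamma\in U_I$. Applying it to (4.2) gives
$$\chi(u_i)=\chi(1-u_j)\quad\text{whenever }i,j\in I\text{ and }n_{ij}\ne n_j .$$
The choice $j=k$ shows that all $\chi(u_i)$ agree. By (5.3), every $j\in I$ has some $i\in I$ with $n_{ij}\ne n_j$; take $i=j$ if $n_j>0$. So $\chi$ is a multiple of $\deg$, and $W\supset U_I^0$. ∎

**Lemma 5.3.** *Let $T$ and $T'$ be trees, and let $I$ be the support of $W=U_T\cap U_{T'}$ in $U_T$. Then $u_i$ is a label of $T'$ for every $i\in I$.*

*Proof.* Assume $I\neq\emptyset$, and use primes for the data of $T'$. If $W=U_I$, apply Proposition 4.2(2) to $T'$. If $W=U'_{I'}$, the same statement shows that $W$ contains a label of $T$, and then $W=U_I$ by Lemma 5.2. It remains to exclude $W=U_I^0=U'^{\,0}_{I'}$.

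The dimension of $U_I^0$ is odd in type I and even in type II. So the two trees have the same type. In type II the label $1/2$ lies in $W$, which is impossible.

In type I, $K(W)$ consists of the sums $\sum_{i\in I}w_i[u_i]$ with $\sum w_i=0$. So $|I|\ge2$. Take two distinct labels $u,\tilde u$ among the $u_i$, $i\in I$, and write
$$[u]-[\tilde u]=\sum_{j\in I'}\omega_j[u'_j],\qquad\sum_j\omega_j=0 .$$
The coefficients of the left side form the rational vector space $\mathbb Q+\mathbb Qu+\mathbb Q\tilde u$. So $u'_j\in\mathbb Q(u,\tilde u)$ whenever $\omega_j\ne0$. By algebraic independence there are at most two such $j$. The right side is therefore $\omega([x]-[\tilde x])$ for two of the $u_j'$, and
$$\mathbb Q+\mathbb Qu+\mathbb Q\tilde u=\omega\,(\mathbb Q+\mathbb Qx+\mathbb Q\tilde x).$$

Thus $u,1-u,\tilde u,1-\tilde u$ are $\omega$ times four pairwise nonproportional affine functions of $x,\tilde x$. Their ratios are monomials of degree $0$ in the labels of $T'$. By unique factorization, these four numbers are a common multiple of $x,1-x,\tilde x,1-\tilde x$, in some order. Both quadruples have sum $2$, so the multiple is $1$. Then $u\in W=U_I^0$, a contradiction. ∎

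Fix $N$, and consider only trees of maximum degree at most $N$. Put
$$Z=\langle d^t:d\le N\rangle,\qquad F=\mathbb Q(Z),\qquad U_0=\sum_{d\le N}U_{K_{1,d}}=Z+\langle1+d^t:d\le N\rangle .$$
Since $\operatorname{tr}Z^s=0$, the space $Z$ is tight and $K(Z)=0$. A *star label* is a label of some $K_{1,d}$ with $d\le N$. Star labels lie in $F$.

The *variables* of $T$ are $u_1,\dots,u_{k-1}$, together with $u_k$ if $T$ is not special. By (5.1), every label of $T$ is a star label or has the form $cx$ or $1-cx$, with $x$ a variable and $c\in Z$. Lemma 5.2(1) and (2.2) give:

> (∗) If $V\supset Z$ is tight and $U_T\cap V$ has empty support, then the variables of $T$ are algebraically independent over $\mathbb Q(V)$.

Taking $V=Z$, we see that a label algebraic over $F$ is a star label.

**Lemma 5.4.** *Let $T_1,\dots,T_r$ be trees of maximum degree at most $N$, and let $U=U_0+U_{T_1}+\dots+U_{T_r}$. Call a number old if it is a star label or a label of some $T_j$.*

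1. *There is a set $X$ of old numbers, algebraically independent over $F$, such that every old number is a star label or has the form $cx$ or $1-cx$ with $x\in X$ and $c\in Z$.*
2. *For every tree $T$ of maximum degree at most $N$, the support of $U_T\cap U$ is $J=\{i\le k:u_i\text{ is old}\}$.*

*Proof.* Statement (1) is trivial for $r=0$. We assume (1), prove (2), and then prove (1) with $T$ added to the list.

Put $W=U_T\cap U$. Its support contains $J$. For the converse, take $\xi\in K(W)$ with coefficients in $\mathbb Q(W)$. As $K$ is additive on tight spaces,
$$\xi=\sum\omega_\theta[\theta],$$
where the sum runs over the distinct pairs $\{\theta,1-\theta\}$ of old numbers. Suppose that $\omega_\theta\ne0$ and that $\theta$ is not a star label. We show that $\theta$ is a label of $T$.

Let $x\in X$ be the element associated with $\theta$. List the old pairs involving $x$ as $\{c_lx,1-c_lx\}$, and let $\omega_l$ be their weights in $\xi$. The valuations of $F(X)$ at $1-c_lx$ and at $x$ show that
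$$A_l=\omega_l(1-c_lx)\qquad\text{and}\qquad\sum_lA_l\frac{c_lx}{1-c_lx}$$
are coefficients of $\xi$. The $A_l$ are not all zero and the $c_l$ are distinct. So $x$, and hence $\theta$, is algebraic over $\mathbb Q(U_T+Z)$.

Let $T'$ be one of the $T_j$ having the label $\theta$. By Lemma 2.4, $\theta$ is algebraic over $\mathbb Q(W')$, where $W'=U_{T'}\cap(U_T+Z)$. Since $K(Z)=0$, we have $K(W')=K(U_{T'}\cap U_T)$. Let $I'$ be the common support of these two subspaces of $U_{T'}$. It is nonempty by Lemma 5.2(1), because $\theta$ is transcendental over $F$. By Lemma 5.2(2), $\theta$ is algebraic over $\mathbb Q(u'_j:j\in I')$. Proposition 4.2(1) then gives $\theta\in\{u'_j,1-u'_j\}$ for some $j\in I'$. By Lemma 5.3, $\theta$ is a label of $T$.

Subtracting all these terms from $\xi$ leaves an element of $K(U_T\cap U_0)$. If $[u_i]$ occurs in it, then $u_i/(1-u_i)\in U_0$ by Lemma 5.2(2). So $u_i$ is algebraic over $F$ and is a star label. This proves (2).

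If $J=\emptyset$, we add the variables of $T$ to $X$, which is allowed by (∗). If $J\ne\emptyset$, then $W=U_J$ and $k\in J$. Hence (2.2) gives $\operatorname{tr}(U+U_T)-\operatorname{tr}U=k-|J|$. The $u_i$ with $i\notin J$ are therefore algebraically independent over $\mathbb Q(U)$, and we add them to $X$. ∎

*Proof of Theorem 5.1.* It suffices to treat the stars $K_{1,d}$ with $d\le N$, together with finitely many other trees of maximum degree at most $N$.

We begin with the stars. Since $Z$ is tight, the numbers $q^t$, for primes $q\le N$, are algebraically independent. The $d^t$ are distinct monomials in them. A suitable substitution turns these monomials into distinct powers $Y^{m_d}$ of one variable, with $m_1=0$ and $m_d>0$ for $d>1$. A primitive $2m$th root of unity is a zero of $1+Y^m$ and of no $1+Y^{m'}$ with $0\le m'<m$. Considering the largest exponent in a relation, we see that the $1+d^t$ are multiplicatively independent modulo $Z$. Thus
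$$\operatorname{tr}U_0^s=\dim U_0-\operatorname{tr}U_0=N .$$
The space $U_0^s$ is spanned by integers and the $N$ numbers $\lambda(K_{1,d})$. So these numbers are algebraically independent.

By Theorem 4.1, the remaining trees can be ordered so that $\lambda(T_1)<\lambda(T_2)<\cdots$. Let $T=T_{r+1}$, and let $U$ be as in Lemma 5.4. The field $\mathbb Q(U^s)$ contains the largest eigenvalues of the stars and of $T_1,\dots,T_r$.

Suppose $\lambda(T)$ is algebraic over this field. Then $U_T\subset U$ by Proposition 3.1, so $u_1$ is old by Lemma 5.4(2). As $T$ is not a star, $k\ge2$. So $u_1$ is a variable and is not a star label. It is therefore a label of some $T_j$ with $j\le r$. This gives
$$\lambda(T)=u_1^{-s}\le\lambda(T_j),$$
a contradiction. Independence over $\mathbb Q$ follows by induction on $r$.

Finally, for tight $U$, genericity says that $U$ and $U^s$ together have transcendence degree at least $\operatorname{tr}U+\operatorname{tr}U^s$ over $\mathbb Q(s)$. So adjoining $s$ creates no relation in $\mathbb Q(U^s)$. ∎

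## 6. Application

The criterion of [9] excludes $G'\subset G$ when $\lambda^{(p)}_{\max}(G')>\lambda^{(p)}_{\max}(G)$. It is silent in both directions exactly when the two eigenvalues agree. We can now say for which graphs this never happens.

**Corollary 6.1.** *Let $p$ be generic. A connected graph $G$ satisfies $\lambda(G')\ne\lambda(G)$ for every connected $G'\not\cong G$ if and only if $G$ is a tree.*

*Proof.* For trees this is Theorem 4.1. If $G$ has a cycle, take two copies of $G$ and cross the two copies of one edge of the cycle. This gives a connected double cover $G'$. The positive eigenfunction lifts to $G'$, so $\lambda(G')=\lambda(G)$. ∎

**Corollary 6.2.** *Fix $n$. For all but finitely many $p>1$, the conclusion of Theorem 4.1 holds whenever $T$ and $G$ have at most $n$ vertices. In particular, it holds for these graphs when $p$ is a sufficiently large even integer.*

*Proof.* For $G\not\cong T$, the set of $p$ with $\lambda(G)=\lambda(T)$ is definable in the real exponential field. Every such set is a finite union of points and intervals [13]. It is countable by Theorem 4.1, and hence finite. ∎

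**Corollary 6.3.** *Let $p$ be generic. Two Cartesian products of trees with the same largest eigenvalue have the same factors, with the same multiplicities.*

*Proof.* If $f$ and $g$ are positive eigenfunctions of $G$ and $G'$, then $(i,j)\mapsto f_ig_j$ is a positive eigenfunction of $G\,\square\,G'$. Its eigenvalue is $\lambda(G)+\lambda(G')$. Now apply Theorem 5.1. ∎

The last example shows that Theorems 4.1 and 5.1 do not hold on any interval of exponents.

**Example 6.4.** For $a\ge2$ and $d\ge3$, let $T_{a,d}$ have a root with $a$ children, each carrying $d-2$ leaves. Put $\lambda=(1+d^t)^s$. Give the arcs directed towards the root the values $\lambda$ at the leaves and $2\lambda/d$ at the children. Give their reverses the values $\lambda/d$ and $\lambda/a$. Then (2.1) holds exactly when
$$(d/2)^t+a^t=1+d^t. \tag{6.1}$$
In that case $\lambda(T_{a,d})=\lambda(K_{1,d})$. For instance, $T_{3,4}$ and $K_{1,4}$ both have largest eigenvalue $5$ at $p=2$.

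Given $t_0>0$, choose $\alpha\in(0,1)$ with $2^{-t_0}+\alpha^{t_0}=1$, and put $a=\lfloor\alpha d\rfloor$. After division by $d^t$, the difference of the two sides of (6.1) tends to $2^{-t}+\alpha^t-1$ as $d\to\infty$. This function changes sign at $t_0$. So (6.1) has solutions arbitrarily close to $t_0$. The exponents at which two nonisomorphic trees share their largest eigenvalue therefore form a countable dense subset of $(1,\infty)$.

## 7. Further remarks

We have shown that, for generic $p$, the largest eigenvalue identifies a tree and satisfies no algebraic relation with those of other trees. No rational $p$ is generic, and for rational $p$ all these eigenvalues are algebraic. Theorem 4.1 could nevertheless hold at some of the even exponents that lead to tensor eigenproblems.

**Question 7.1.** Are there two nonisomorphic trees with the same largest $4$-Laplacian eigenvalue?

Graphs with cycles do satisfy relations, and covers do not explain them all. For example, the $3\times3$ grid and $K_{2,4}$ have no common cover, but both have largest eigenvalue $2(1+2^t)^s$ for every $p$.

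**Question 7.2.** For generic $p$, is every algebraic relation among the numbers $\lambda(G)$, with $G$ connected, a consequence of linear relations with rational coefficients?
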